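\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\textbf{Efficient two-step Bayesian inference for higher order differential equation models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a regression function is specified by a higher order differential equation, the two-step Bayesian method draws curves from a spline posterior and converts each of them into a parameter value without solving the equation. Bhaumik and Ghosal proved a Bernstein--von Mises theorem for this method. Its limiting covariance is not the efficient one, which they reach only by integrating the equation repeatedly. We construct a two-step posterior that satisfies the Bernstein--von Mises theorem in total variation with the efficient covariance. Given a pilot estimate, it requires one linear system in all and one integral per draw. The theorem covers nonlinear and implicit systems of ordinary or partial differential equations of any order $q$. It assumes no well-posedness, and the design density is unknown. For initial value problems the covariance is that of the Runge--Kutta methods. For underdetermined ordinary systems, second order elliptic equations and constant coefficient equations with unknown boundary data, it is the semiparametric efficiency bound. The gain over the original two-step method can be arbitrarily large, whatever weight function that method uses. For ordinary equations and a H\"older design density, the number of derivatives required drops from $2q+3$ to $2q+1$, and we show that $2q$ derivatives do not suffice in general.
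\end{abstract}

\section{Introduction}
Let $Y=f(X)+\varepsilon$ be a regression model on $Q=[0,1]^d$ whose mean function is described only through a differential equation of order $q\ge1$,
\begin{equation}\label{de}
F(x,J^qf(x),\theta)=0,\qquad x\in Q .
\end{equation}
Here $J^qf$ lists the derivatives of $f$ up to order $q$, the binding function $F$ is known, and $\theta\in\Theta\subset\R^p$ is to be estimated. A standard example is the van der Pol equation
\begin{equation}\label{vdp}
f''-\theta(1-f^2)f'+f=0 ,
\end{equation}
for which $\theta$ and two initial values determine $f$. In other examples the solutions for a given $\theta$ form an infinite dimensional set. This happens for a forced oscillator whose input is itself measured with error. It also happens for a reaction--diffusion equilibrium $\Delta f=H(f,\theta)$ observed in a region with unknown boundary values.

For ordinary differential equations (ODEs) of order $q$, \citet{BG} proved Bernstein--von Mises theorems for three methods, extending their work on first order equations \citep{BG15,BG17}. The Runge--Kutta sieve method (RKSB) and the Runge--Kutta two-step method (RKTB) are asymptotically efficient, but they solve an initial value problem at every parameter value visited. The two-step method instead maps a draw $f$ from a spline posterior to the minimizer of $\eta\mapsto\int|F(x,J^qf,\eta)|^2w\,dx$, for a weight $w$ vanishing at the end points. Their Theorem 3 treats this method for $m>2q+2$ derivatives and $n^{1/(2m)}\ll k_n\ll n^{1/(4q+4)}$ knots. The method is fast but inefficient: in their simulation of \eqref{vdp}, its intervals are five to six times as long as those of the other two. \citet{BSG} developed two-step posteriors for partial differential equations (PDEs). More recently, \citet{AM} obtained the rate $n^{-1/2}$ and a Bernstein--von Mises theorem for PDE parameters by debiasing a neural network fit. They take the design density as known, and their estimating equation comes from the same weighted residual.

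Among frequentist methods for ODEs, generalized profiling \citep{QZ} and the one-step estimator of \citet{DG} are efficient, and both compute approximate solutions of the equation. Methods based on an integrated form of the equation avoid this. \citet{BCD} test a first order ODE against finitely many functions, prove asymptotic normality and optimize the weighting of these conditions. \citet{BMD} apply generalized least squares to such conditions. \citet{Tan} obtain the rate $n^{-1/2}$ for a class of higher order ODEs without estimating derivatives.

In this paper we show that the two-step Bayesian method can be made efficient, and that one construction does this for equations of very different types. We keep the spline prior of \citet{BG} and change the map from curves to parameters. The new map subtracts from a pilot estimate the residual of the curve, integrated against test functions chosen to minimize the resulting variance. Theorem~\ref{bvm} is the Bernstein--von Mises theorem for this posterior. Its covariance is determined by the square integrable solutions of the linearized equation, and Theorem~\ref{eff} shows that this covariance is optimal. In the setting of \citet{BG}, we obtain the covariance of their Theorems 1 and 2 by a method of the kind in their Theorem 3, under weaker conditions on $m$, $k_n$ and the errors. We know of no earlier efficiency theorem for two-step inference that covers \eqref{de} in this generality.

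Several ingredients are borrowed. The use of test functions, including the treatment of known initial values, follows \citet{BCD}. Reaching an efficiency bound through many optimally combined moment conditions goes back to \citet{Cham}, and regularizing the combination to \citet{CF}. One-step corrections of posterior draws were studied by \citet{Yiu}. The product bound for the bias of a series estimator is as in \citet{Newey}. The difficulty particular to our problem is that the linearized operator is estimated and need not have closed range, so an optimal test function need not exist. We prove that the influence functions converge even when the test functions do not.

Section~\ref{not} fixes the notation and Section~\ref{weak} introduces weak forms. The assumptions and the prior are in Section~\ref{model}, and the method is in Section~\ref{meth}. Section~\ref{res} states the theorems, Section~\ref{ex} gives examples, and Section~\ref{proofs} contains the proofs.

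\section{Notations and preliminaries}\label{not}
The regression function takes values in $\R^\ell$ and $F$ in $\R^{\ell'}$. The Euclidean norm is $|\cdot|$, the unit vectors of $\R^p$ are $e_1,\dots,e_p$, and $D^\alpha$ is a partial derivative. For a weight $w$ we put $\ip{u}{v}_w=\int_Qu^Tv\,w\,dx$, with norm $\|\cdot\|_w$, and we omit the subscript if $w=1$. The empirical version is $\ip uv_n=n^{-1}\sum_iu(X_i)^Tv(X_i)$. For a tuple $u=(u_1,\dots,u_p)$, $\ip uv_w$ is the vector with entries $\ip{u_j}v_w$. The Sobolev spaces on $Q$ are $H^j$ and $W^{j,\infty}$. The space $C^s$ has its usual meaning for integer $s$ and is the H\"older space otherwise. We write $\lesssim$ for inequality up to a constant, $\asymp$ for inequality in both directions, and $x_n\ll y_n$ for $x_n/y_n\to0$. The symbols $O_P$ and $o_P$ refer to the true distribution, and $\|\cdot\|_{TV}$ is the total variation distance.

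Let $N_1,N_2,\dots$ be the tensor product B-splines of order $m$ on $Q$ with $k$ equal intervals on each axis, and let $v=\sum_i\beta_iN_i$. Each $N_i$ takes values in $[0,1]$. Its support has volume $O(k^{-d})$ and meets a bounded number of other supports. We use the following standard facts \citep{deB,Sch}.
\begin{itemize}
\item[(S1)] $\|v\|^2\asymp k^{-d}|\beta|^2$ and $\|v\|_\infty\asymp\max_i|\beta_i|$.
\item[(S2)] $\|v\|_{H^j}\lesssim k^j\|v\|$ and $\|v\|_{W^{j,\infty}}\lesssim k^{j+d/2}\|v\|$ for $j<m$.
\item[(S3)] If $z\in C^s$ with $0<s\le m$, some spline $v$ satisfies $\|z-v\|_{W^{j,\infty}}\lesssim k^{j-s}\|z\|_{C^s}$ for all integers $0\le j<s$.
\item[(S4)] Let $d=1$ and $r<m$. The $N_i$ with $i>r$ vanish at $0$ with their derivatives of order less than $r$, and $\max_{i\le r}|\beta_i|\lesssim\sum_{j<r}k^{-j}|v^{(j)}(0)|$.
\end{itemize}

\section{Preliminaries of weak forms for higher order equations}\label{weak}
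We treat two cases together, each with its own class $\D$ of $\R^{\ell'}$-valued test functions.
\begin{itemize}
\item[(U)] The dimension $d$ is arbitrary and no initial or boundary data are known. The class $\D$ consists of the $C^\infty$ functions vanishing near the boundary of $Q$.
\item[(K)] Here $d=1$ and the values $f^{(i)}(0)=c_i$, $i<q$, are known. The class $\D$ consists of the $C^\infty$ functions vanishing near $1$.
\end{itemize}
A \emph{weak form of index} $r\in\{0,\dots,q\}$ is an expression
\begin{equation}\label{R}
R(f,\eta)[\psi]=\sum_{|\alpha|\le q}\ip{D^\alpha\psi}{G_\alpha(\cdot,J^rf,\eta)}+\sum_{i<q}\psi^{(i)}(0)^TB_i(\eta)
\end{equation}
that equals $\ip{\psi}{F(\cdot,J^qf,\eta)}$ for all $\eta$, all $\psi\in\D$ and all $f\in C^q$. In case (U) the second sum is absent. In case (K) equality is required only for $f$ with the given initial values. Every equation has a weak form of index $q$, with $G_0=F$ and all other terms zero. Integration by parts often gives a smaller index, and our conditions on the splines depend on $r$ rather than $q$.

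Call $f$ \emph{admissible} if $f\in W^{2r,\infty}$ and, in case (K), $f^{(i)}(0)=c_i$ for $i<r$. Let $G_{\alpha,\nu}$ be the Jacobian of $G_\alpha$ in the argument $D^\nu f$, and put
\[
\A_{f,\eta}\psi=\sum_{|\alpha|\le q}\sum_{|\nu|\le r}(-1)^{|\nu|}D^\nu\big\{G_{\alpha,\nu}(\cdot,J^rf,\eta)^TD^\alpha\psi\big\}.
\]
This is the adjoint of the linearized equation. For admissible $f$ and $\check f$, differentiation along the segment and integration by parts give
\begin{equation}\label{seg}
R(f,\eta)[\psi]-R(\check f,\eta)[\psi]=\int_0^1\ip{\A_{\check f+s(f-\check f),\eta}\psi}{f-\check f}\,ds .
\end{equation}
In case (K) there is no boundary term at $0$, because the derivatives of $f-\check f$ of order less than $r$ vanish there.

\section{Model description and prior specification}\label{model}
We observe $Y_i=f_0(X_i)+\varepsilon_i$, $i=1,\dots,n$. The $X_i$ are i.i.d.\ with an unknown density $g$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, with mean zero and covariance $\sigma_0^2I_\ell$, where $\sigma_0>0$. No higher moments are needed. Fix a weak form of index $r$ and assume the following.
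\begin{itemize}
\item[(A1)] For an integer $m\ge2r+1$, the function $f_0$ is admissible and lies in $C^m$. The $G_\alpha$ and $B_i$ are of class $C^{m-r+1}$ in all their arguments.
\item[(A2)] The density $g$ is bounded away from zero and infinity. A number $\gamma\in[0,m-2r]$ is fixed, with $\gamma\le1/2$ in case (K), and $g\in C^\gamma$ if $\gamma>0$.
\end{itemize}
The choice $\gamma=0$ requires no continuity of $g$. Fix an integer $\kappa>q+m+d/2$ and let $\HH$ be the closure of $\D$ in $H^\kappa$. Then $\HH$ embeds in $C^{q+m}$, and \eqref{R} and \eqref{seg} extend to $\psi\in\HH$. The norm of the dual of $\HH$ is $\|\cdot\|_*$. Write $\dot R$ for the gradient of $R$ in $\eta$.
\begin{itemize}
\item[(A3)] The set $\Theta$ is compact and $\theta_0$ is an interior point of it. The components $b_1,\dots,b_p$ of $b=\dot R(f_0,\theta_0)$ are linearly independent functionals on $\HH$.
\end{itemize}
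We put $\A=\A_{f_0,\theta_0}$. The model is \emph{well specified} if $R(f_0,\theta_0)=0$. In that case the independence in (A3) follows from the nonsingularity of the matrix $M$ in Lemma 1 of \citet{BG}. If the model is misspecified, $\theta_0$ is the limit of the pilot estimator below.

In case (U), let $S_n$ be the space of $\R^\ell$-valued splines of order $m$ with $k=k_n$, and let $f_*=0$. In case (K), omit $N_1,\dots,N_r$ from the basis of $S_n$ and let $f_*(t)=\sum_{i<r}c_it^i/i!$. The working model has $N(0,\sigma^2I_\ell)$ errors and the prior is
\[
f=f_*+\sum_i\beta_iN_i\in f_*+S_n,\qquad \beta\mid\sigma^2\sim N(0,\sigma^2n^2k_n^{-d}I),
\]
with a fixed inverse gamma prior on $\sigma^2$. For $d=\ell=1$ in case (U), this is the prior of \citet{BG}. We denote the posterior by $\Pi_n$ and the posterior mean of $f$ by $\hat f$. We assume that
\begin{equation}\label{knots}
n^{1/(2m+2\gamma)}\ll k_n\ll n^{1/(4r+2d)},
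\end{equation}
and we put
\[
\omega_n=k_n^{-m}+(k_n^d/n)^{1/2},\qquad \rho_n=\sqrt n\,k_n^{-m-\gamma}+k_n^{2r+d}/\sqrt n .
\]
Condition \eqref{knots} says that $\rho_n\to0$.

\section{Methodology}\label{meth}
Let $\Psi_n$ be nonrandom finite dimensional subspaces of $\HH$ such that the distance from each $\psi\in\HH$ to $\Psi_n$ tends to zero. For example, take the B-splines of order $\kappa+1$ on a mesh tending to zero, and keep those whose supports avoid the boundary in case (U), or the point $1$ in case (K). The dimension of $\Psi_n$ may grow at any rate.

\subsection{Pilot estimator}
We need an estimator $\tilde\theta$, computed from the same data, that has the nonparametric rate
\begin{equation}\label{pilot}
|\tilde\theta-\theta_0|=O_P(k_n^r\omega_n).
\end{equation}
Neither of the following choices solves the equation.

\begin{lemma}\label{lpilot}
Under (A1)--(A3) and \eqref{knots}, condition \eqref{pilot} holds in each of the following cases.
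\begin{itemize}
\item[(a)] The point $\theta_0$ is the only zero of $R(f_0,\cdot)$ in $\Theta$, and $\tilde\theta$ minimizes over $\Theta$ the norm of the restriction of $R(\hat f,\eta)$ to $\Psi_n$.
\item[(b)] The weak form is $G_0=F$, $r=q$. For a bounded weight $w\ge0$, the function $\|F(\cdot,J^qf_0,\eta)\|_w^2$ has $\theta_0$ as its unique minimizer in $\Theta$, with nonsingular Hessian. The estimator $\tilde\theta$ minimizes $\|F(\cdot,J^q\hat f,\eta)\|_w^2$ over $\Theta$.
\end{itemize}
\end{lemma}

\subsection{Efficient two-step Bayesian method}
Put $\hat\A=\A_{\hat f,\tilde\theta}$ and $\hat b=\dot R(\hat f,\tilde\theta)$. Let $\hat g$ be the histogram of the $X_i$ on the $k_n^d$ cells of the mesh. Choose $\lambda_n$ with
\begin{equation}\label{lambda}
\rho_n^2\ll\lambda_n\ll1 ,
\end{equation}
for instance $\lambda_n=\rho_n$. For $j=1,\dots,p$ define
\begin{equation}\label{psi}
\hat\psi_j=\arg\min\big\{\|\hat\A\psi\|_{1/\hat g}^2+\lambda_n\|\psi\|_\HH^2:\ \psi\in\Psi_n,\ \hat b[\psi]=e_j\big\}.
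\end{equation}
The first term estimates the variance of $\sqrt n\,R(\hat f,\theta_0)[\psi]/\sigma_0$. If a cell is empty or the constraints cannot be met, we set $\hat\psi_j=0$. This event has probability tending to zero. The parameter attached to a curve $f$ is $\theta=\vartheta(f)$, where
\begin{equation}\label{map}
\vartheta_j(f)=\tilde\theta_j-R(f,\tilde\theta)[\hat\psi_j],\qquad j=1,\dots,p .
\end{equation}
The posterior of $\theta$ is the distribution on $\R^p$ induced by $f\sim\Pi_n$. We write $\hat\theta=\vartheta(\hat f)$.

In a basis of $\Psi_n$, let $\mathsf S$ be the matrix of the quadratic form in \eqref{psi} and let $\mathsf B$ be the matrix of values of $\hat b$. The coefficients of the $\hat\psi_j$ are the columns of $\mathsf S^{-1}\mathsf B(\mathsf B^T\mathsf S^{-1}\mathsf B)^{-1}$. For a B-spline basis $\mathsf S$ is sparse, and it is banded if $d=1$. This computation is done once. A posterior draw then needs only the integral in \eqref{map}, with no optimization.

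\section{Main results}\label{res}
\subsection{Bernstein--von Mises theorem}
Let $\T$ be the set of $v\in L^2$ for which there is an $a\in\R^p$ with
\begin{equation}\label{tangent}
\ip{\A\psi}{v}+b[\psi]^Ta=0\qquad\text{for all }\psi\in\HH .
\end{equation}
These are the square integrable weak solutions of the linearized equation. By (A3) there are $\psi_j^0\in\HH$ with $b[\psi_j^0]=e_j$. Hence $a=a(v)$ is unique, and $a_j(v)=-\ip{\A\psi_j^0}{v}$. It follows that $\T$ is a closed subspace and that $a(\cdot)$ is continuous on it. Define $u_j\in\T$ and the matrix $\Sigma$ by
\[
\ip{u_j}{v}_g=a_j(v)\quad(v\in\T),\qquad \Sigma=\big(\ip{u_i}{u_j}_g\big)_{i,j\le p}.
\]
The matrix $\Sigma$ is nonsingular exactly when \eqref{tangent} has a solution $v\in L^2$ for every $a$. In that case
\[
a^T\Sigma^{-1}a=\min\{\|v\|_g^2:\ v\in\T,\ a(v)=a\}.
\]

We first linearize $\vartheta$. Convergence in total variation needs control of the increments of the remainder, so we bound its Lipschitz constant. Let $\mathcal B_M$ be the convex hull of $f_0$ and $\{f\in f_*+S_n:\|f-f_0\|\le M\omega_n\}$, and put $\tau_n=k_n^{2r}\omega_n/\sqrt{\lambda_n}$.

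\begin{lemma}\label{lin}
Assume (A1)--(A3) and \eqref{knots}--\eqref{lambda}. There are functions $u_n=(u_{n1},\dots,u_{np})$, depending on the covariates only, such that $\|u_{nj}-u_j\|=o_P(1)$ and, for every $M$,
\[
\sup_{f\ne\check f\in\mathcal B_M}\frac{|\vartheta(f)-\vartheta(\check f)-\ip{u_n}{f-\check f}_g|}{\|f-\check f\|}=O_P(\tau_n).
\]
If $\gamma>0$, then also $\|u_{nj}\|_{C^\gamma}=O_P(\lambda_n^{-1/2})$.
\end{lemma}

\begin{theorem}\label{bvm}
Assume (A1)--(A3) and \eqref{knots}--\eqref{lambda}. Let $\mu_n$ have entries $n^{-1/2}\sum_iu_j(X_i)^T\varepsilon_i$.
\begin{itemize}
\item[(a)] We have $\sqrt n(\hat\theta-\vartheta(f_0))=\mu_n+o_P(1)$, which converges in law to $N(0,\sigma_0^2\Sigma)$.
\item[(b)] The posterior of $\sqrt n(\theta-\hat\theta)$ converges weakly to $N(0,\sigma_0^2\Sigma)$, in probability. If $\Sigma$ is nonsingular, the convergence holds in total variation.
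\item[(c)] If the model is well specified, then $\vartheta(f_0)=\theta_0+o_P(n^{-1/2})$. If in addition $\Sigma$ is nonsingular, then
\[
\big\|\Pi_n\big(\sqrt n(\theta-\theta_0)\in\cdot\,\big)-N(\mu_n,\sigma_0^2\Sigma)\big\|_{TV}=o_P(1).
\]
\end{itemize}
\end{theorem}

In a well specified model with nonsingular $\Sigma$, equal tailed credible intervals therefore have their nominal coverage in the limit. The coordinatewise posterior median then equals $\hat\theta+o_P(n^{-1/2})$.

\begin{remark}
Let $d=1$ and $r=q$. With $\gamma=0$, condition \eqref{knots} reads $n^{1/(2m)}\ll k_n\ll n^{1/(4q+2)}$. This contains the range in Theorem 3 of \citet{BG} and admits $m=2q+2$. Any $\gamma>0$ admits $m=2q+1$. For general $d$ and $r$, in case (U) with $g\in C^{m-2r}$, the range is nonempty when $m>2r+d/2$. It then contains $k_n\asymp n^{1/(2m+d)}$, so no undersmoothing is needed.
\end{remark}

\begin{remark}
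Under misspecification, (a) and (b) give coverage of $\vartheta(f_0)$. This quantity depends on the data and generally differs from the minimizer $\theta_0$ of the weighted residual. One can keep the latter target as follows. In the setting of Lemma~\ref{lpilot}(b), take case (U) and $w>0$ in the interior of $Q$. The statistic $\|F(\cdot,J^q\hat f,\tilde\theta)\|_w$ is $O_P(k_n^q\omega_n)=o_P(n^{-1/4})$ if the equation holds, and it has a positive limit otherwise. Use \eqref{map} when the statistic is below $n^{-1/4}$, and use the original two-step map when it is not. With probability tending to one, this gives the posterior of Theorem~\ref{bvm} in a well specified model and the original two-step posterior in a misspecified one. This statement, like Theorem~\ref{bvm}, is for fixed $f_0$.
\end{remark}

\subsection{Efficiency}
A \emph{path} in the direction $v\in\T$ is a family $(f_s,\theta_s)$, $s\downarrow0$, such that $f_s\in C^m$ is admissible, $\|f_s-f_0-sv\|=o(s)$ and $\theta_s=\theta_0+sa(v)$. It is \emph{exact} if $R(f_s,\theta_s)=0$, and \emph{nearly exact} if $\|R(f_s,\theta_s)\|_*=o(s)$. An estimator $T_n$ is \emph{regular} along a class of paths if $\sqrt n(T_n-\theta_{1/\sqrt n})$ has the same limit law under $f_{1/\sqrt n}$ for every path in the class.

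If $f_0$ is a classical solution, with the given initial values in case (K), let $\LL$ and $\dot F$ be the derivatives of $F(\cdot,J^qf,\eta)$ in $f$ and in $\eta$ at $(f_0,\theta_0)$. Differentiating the identity that defines a weak form gives
\begin{equation}\label{adj}
\ip{\A\psi}{v}=\ip{\psi}{\LL v},\qquad b_j[\psi]=\ip{\psi}{\dot F_j}
\end{equation}
for $v\in C^q$, with zero initial values in case (K). In particular, $\Sigma$ does not depend on which weak form is used.

\begin{theorem}\label{eff}
Assume the conditions of Theorem~\ref{bvm}, a well specified model and Gaussian errors.
\begin{itemize}
\item[(a)] The estimator $\hat\theta$ is regular along all paths. The limit law of any estimator that is regular along the nearly exact paths is the convolution of $N(0,\sigma_0^2\Sigma)$ with a probability measure.
\item[(b)] Suppose that $F$ and $f_0$ are $C^\infty$, that $f_0$ is a classical solution as above, and that one of the following holds.
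\begin{itemize}
\item[(i)] $d=1$, and the coefficient matrix of $v^{(q)}$ in $\LL v$ has rank $\ell'$ throughout $[0,1]$.
\item[(ii)] $d\ge2$, $\ell=\ell'=1$, $q=2$, and $\LL$ is elliptic on $Q$.
\item[(iii)] We are in case (U), $\ell=\ell'=1$, and $F=P_\eta(D)f-h(x,\eta)$, where the coefficients of $P_\eta$ do not depend on $x$ and $P_{\theta_0}\ne0$.
\end{itemize}
Then $\Sigma$ is nonsingular, and the convolution statement holds for every estimator that is regular along the exact paths.
\end{itemize}
\end{theorem}

Part (b) says that the posterior is semiparametrically efficient in the model of all $C^m$ solutions of \eqref{de}. Class (i) contains implicit and underdetermined systems. Class (ii) contains fully nonlinear equations. Class (iii) contains the heat, wave and beam equations.

\begin{remark}
Some hypothesis on $\LL$ is needed in (b). In case (U), the equation $tf'=\theta$ has $C^1$ solutions only for $\theta=0$, although $\log t\in\T$ and so $\Sigma>0$. For $t^2f'=\theta$ we have $\Sigma=0$, and Theorem~\ref{bvm} gives contraction faster than $n^{-1/2}$.
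\end{remark}

\subsection{Comparison with RKSB, RKTB and the two-step method}
In this subsection $d=\ell=\ell'=1$, the conditions of Theorem~\ref{bvm} hold, and $f_0$ is a classical solution at $\theta_0$.

\begin{corollary}\label{ivp}
In case (K), let $F=f^{(q)}-H(t,J^{q-1}f,\eta)$ with $H\in C^q$. Let $f_\eta$ be the solution of the initial value problem, and let $\dot f$ be its gradient in $\eta$ at $\theta_0$. Then
\[
\Sigma=V^{-1},\qquad \mu_n=V^{-1}n^{-1/2}\sum_i\dot f(X_i)\varepsilon_i,\qquad\text{where } V=\int_0^1\dot f\dot f^Tg\,dt .
\]
Thus $\sigma_0^2\Sigma$ is the inverse Fisher information of the Gaussian model, which is the limiting covariance of RKSB and RKTB.
\end{corollary}

Now take $G_0=F$. Let $w\in C^q$ be a nonnegative weight whose derivatives of order less than $q$ vanish at $0$ and $1$, and suppose that $\int\dot F\dot F^Tw$ is nonsingular. The function $A$ that enters Theorem 3 of \citet{BG} has components $A_j=-\A\psi_j^w$, where $\psi^w=(\int\dot F\dot F^Tw)^{-1}\dot Fw$.

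\begin{corollary}\label{dom}
The covariance in that theorem converges in probability to $\sigma_0^2\Sigma^w$, where $\Sigma^w=\int AA^T/g$. For every such weight,
\[
\Sigma^w-\Sigma=\int_0^1(A/g-u)(A/g-u)^Tg\,dt ,
\]
which is nonnegative definite.
\end{corollary}

\section{Examples}\label{ex}
Put $\Phi(y)=y-y^3/3$. In case (K), the van der Pol equation \eqref{vdp} has the weak form
\[
R(f,\eta)[\psi]=\int_0^1\{\psi''f+\eta\psi'\Phi(f)+\psi f\}\,dt+\psi'(0)c_0+\psi(0)\{\eta\Phi(c_0)-c_1\},
\]
which has index $0$. If $f_0$ is a nonconstant solution, then $b\ne0$ and Lemma~\ref{lpilot}(a) applies. Piecewise linear splines with $n^{1/4}\ll k_n\ll n^{1/2}$ then give an efficient posterior. The original two-step theorem requires $m\ge7$ and $k_n\ll n^{1/12}$ for this equation. The Burgers, Korteweg--de Vries and semilinear reaction--diffusion equations also have weak forms of index $0$.

The next example shows that the loss in Corollary~\ref{dom} cannot be removed, or even bounded, by a good choice of weight.

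\begin{proposition}\label{gain}
Consider $f^{(q)}(t)=\theta\sin^2(\pi Lt)$ with $g=1$, where $L$ is a positive multiple of $q$. In both cases (U) and (K), $\Sigma$ is bounded by a constant depending only on $q$. For every weight as in Corollary~\ref{dom}, $\Sigma^w\ge(L/q)^{2q}$.
\end{proposition}

The last example shows that $2q+1$ is the smallest integer smoothness at which Theorem~\ref{bvm} can hold for all ODE systems of order $q$. Its proof adapts the perturbations used for quadratic functionals by \citet{BR}.

\begin{proposition}\label{sharp}
Consider the system $f_2^{(q)}=(f_1^{(q)})^2-\theta$ for $f=(f_1,f_2)$ in case (U), with $\Theta=[-1,1]$, $g=1$ and Gaussian errors. Theorems~\ref{bvm} and \ref{eff}(a) apply at every solution in $C^{2q+1}$ with $|\theta_0|<1$. No estimator satisfies $T_n-\theta_0=O_P(n^{-1/2})$ at every solution in $C^{2q}$ with $|\theta_0|<1$.
\end{proposition}

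\section{Proofs}\label{proofs}
We drop the subscript $n$ from $k,\omega,\rho,\lambda,\tau$. We put $\delta=k^{2r}\omega$ and $K=\dim S_n\asymp k^d$. Since $\gamma\le m-2r$, we have $\sqrt n\,\delta\omega\le2\rho$. Also $1\le k^{d/2}\le\sqrt n\,\omega$. Hence
\begin{equation}\label{rates}
k^{d/2}\delta\to0,\qquad \sqrt n\,\tau\omega\to0,\qquad k^{d/2}\tau\to0 .
\end{equation}
Condition \eqref{knots} also implies that $m>d/2$, that $k^d\ll\sqrt n$, and that $k$ grows at least as a power of $n$. Statements about random quantities are understood to hold with probability tending to one.

There is a nonrandom $\bar f\in f_*+S_n$ with $\|\bar f-f_0\|_{W^{j,\infty}}\lesssim k^{j-m}$ for $j\le2r$. To see this, apply (S3) to $f_0-f_*$. In case (K) the first $r$ coefficients of the approximant are $O(k^{-m})$ by (S4), and by (S1) and (S2) they can be deleted. Applying (S2) to $f-\bar f$ for splines $f$, and then using convexity, we get
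\begin{equation}\label{ball}
\|f-f_0\|_{H^j}\lesssim k^j\omega\quad(j\le2r),\qquad \|f-f_0\|_{W^{2r,\infty}}\lesssim k^{d/2}\delta\to0,
\end{equation}
uniformly over $f\in\mathcal B_M$.

By the chain rule, $\A_{f,\eta}\psi=\sum_{|\nu|\le q+r}\Phi_\nu(\cdot,J^{2r}f,\eta)D^\nu\psi$, where the $\Phi_\nu$ are of class $C^{m-2r}$ and $m-2r\ge1$. So, whenever $\|f-f_0\|_{W^{2r,\infty}}\le1$ and $|\eta-\theta_0|\le1$,
\begin{align}
\|(\A_{f,\eta}-\A)\psi\|&\lesssim(\|f-f_0\|_{H^{2r}}+|\eta-\theta_0|)\,\|\psi\|_\HH,\label{LA}\\
\|\dot R(f,\eta)-b\|_*&\lesssim\|f-f_0\|_{H^r}+|\eta-\theta_0|,\label{Lb}\\
\|\A\psi\|_{C^{m-2r}}&\lesssim\|\psi\|_\HH .\label{LC}
\end{align}

Let $\mathsf P$ and $\mathsf P_n$ be the projections onto $S_n$ for $\ip\cdot\cdot_g$ and $\ip\cdot\cdot_n$, and let $\mathbb D=\ip\cdot\cdot_g-\ip\cdot\cdot_n$. For $v,\check v\in S_n$ with coefficients $\beta,\check\beta$, put $[v,\check v]=\ip v{\check v}_n+n^{-3}k^d\beta^T\check\beta$. By (S1), the last term is $O(n^{-2})\|v\|\|\check v\|$.

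\begin{lemma}\label{spl}
Under (A1), (A2) and \eqref{knots}, the following hold.
\begin{itemize}
\item[(a)] Uniformly over $v,\check v\in S_n$, $|\mathbb D(v,\check v)|\le O_P\{(k^d\log n/n)^{1/2}\}\|v\|\|\check v\|$.
\item[(b)] The histogram $\hat g$ lies between two positive constants, and $\int|\hat g-g||z|=o_P(1)$ for each $z\in L^1$.
\item[(c)] Put $z_0=f_0-\bar f$ and $z=z_0-\mathsf P_nz_0$, and let $\xi\in S_n$ be the least squares fit to the errors. Then $\|z\|=O_P(k^{-m})$, $\|\hat f-f_0+z-\xi\|=O_P(n^{-2})$ and $\|\hat f-f_0\|=O_P(\omega)$.
\item[(d)] Under $\Pi_n$, $f=\hat f+\sigma n^{-1/2}Z$, where $Z$ is standard Gaussian on $(S_n,[\cdot,\cdot])$ and independent of $\sigma$. The posterior of $\sigma$ concentrates at $\sigma_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The variables $k^dN_i(X)N_j(X)$ are bounded by $k^d$ and have variance $O(k^d)$. By Bernstein's inequality, all their sample means are within $O_P\{(k^d\log n/n)^{1/2}\}$ of their expectations. The matrix of these deviations has a bounded number of nonzero entries in each row, so (S1) gives (a). The same inequality shows that $\hat g$ is uniformly close to the cell averages of $g$. These averages converge to $g$ in $L^1$, and (b) follows by truncating $z$.

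We have $\|\mathsf P_nz_0\|_n\le\|z_0\|_\infty\lesssim k^{-m}$ and $\E(\|\xi\|_n^2\mid X_1,\dots,X_n)\le\sigma_0^2K/n$. By (a), the same rates hold in the norm $\|\cdot\|$. The least squares fit to the data in $f_*+S_n$ is $f^{LS}=f_0-z+\xi$. The posterior mean satisfies $[\hat f-f_*,v]=\ip{f^{LS}-f_*}{v}_n$ for all $v\in S_n$. Thus $\|\hat f-f^{LS}\|=O_P(n^{-2})$, which proves (c).

The representation in (d) is the conjugate update. The posterior of $\sigma^2$ is inverse gamma with shape $n\ell/2+O(1)$ and scale $(n/2)\{\|Y-\hat f\|_n^2+o_P(1)\}$. Since $\|\hat f-f_0\|_n=o_P(1)$, the law of large numbers gives $\|Y-\hat f\|_n^2\to\ell\sigma_0^2$ in probability.
\end{proof}

By (c), $\hat f\in\mathcal B_M$ with probability arbitrarily close to one when $M$ is large. So \eqref{ball} holds for $\hat f$ in probability.

\begin{proof}[Proof of Lemma~\ref{lpilot}]
(a) Write $\|\cdot\|_{*,n}$ for the norm of the restriction to $\Psi_n$. These seminorms are bounded by $\|\cdot\|_*$ and converge to it pointwise, hence uniformly on compact sets. The set
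\[
\{R(f_0,\eta)/|\eta-\theta_0|:\eta\in\Theta,\ \eta\ne\theta_0\}\cup\{a^Tb:|a|=1\}
\]
is compact in the dual of $\HH$ and does not contain $0$. So $\|R(f_0,\eta)\|_{*,n}\gtrsim|\eta-\theta_0|$ on $\Theta$ for large $n$. By the minimizing property of $\tilde\theta$,
\[
\|R(f_0,\tilde\theta)\|_{*,n}\le2\sup_{\eta\in\Theta}\|R(\hat f,\eta)-R(f_0,\eta)\|_*\lesssim\|\hat f-f_0\|_{H^r}=O_P(k^r\omega).
\]

(b) The criteria at $\hat f$ and at $f_0$, and also their gradients, differ by $O_P(k^q\omega)$ uniformly on $\Theta$. Hence $\tilde\theta$ is consistent, and it is a critical point of its criterion. The gradient of the criterion at $f_0$, evaluated at $\tilde\theta$, is therefore $O_P(k^q\omega)$. Nonsingularity of the Hessian gives \eqref{pilot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lin}]
By \eqref{pilot} and \eqref{ball}--\eqref{Lb}, both $\hat\A-\A:\HH\to L^2$ and $\hat b-b$ have norm $O_P(\delta)$. Project the $\psi_j^0$ onto $\Psi_n$ and recombine them by a matrix tending to the identity. This gives $\psi_{nj}^0\in\Psi_n$ with $b[\psi_{nj}^0]=e_j$, and likewise $\hat\psi_j^0\in\Psi_n$ with $\hat b[\hat\psi_j^0]=e_j$. Both families are bounded in $\HH$. In particular the constraints in \eqref{psi} can be met. Moreover, each $\psi\in\HH$ with $b[\psi]=e_j$ is a limit of elements of $\Psi_n$ satisfying the same constraint.

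Put
\[
(\psi,\chi)_\circ=\ip{\A\psi}{\A\chi}_{1/\hat g}+\lambda\ip\psi\chi_\HH ,
\]
and define $(\cdot,\cdot)_\wedge$ in the same way from $\hat\A$. Then $\sqrt\lambda\|\psi\|_\HH\le\|\psi\|_\circ\lesssim\|\psi\|_\HH$. Let $\psi_{nj}$ minimize $\|\psi\|_\circ$ over $\psi\in\Psi_n$ subject to $b[\psi]=e_j$, and set
\[
u_{nj}=-\A\psi_{nj}/g .
\]
This function depends on the data only through $\hat g$. Comparison with $\psi_{nj}^0$ gives $\|\psi_{nj}\|_\circ=O_P(1)$, and \eqref{LC} then gives the bound on $\|u_{nj}\|_{C^\gamma}$.

\emph{Step 1: $u_{nj}$ converges to $u_j$.} Let $\mathcal M$ be the closure in $L^2$ of $\{\A\psi:b[\psi]=0\}$. For every $\psi$, the function $\psi-\sum_ib_i[\psi]\psi_i^0$ is annihilated by $b$. It follows from \eqref{tangent} that $\T=\mathcal M^\perp$. The function $gu_j+\A\psi_j^0$ is orthogonal to $\T$, so it lies in $\mathcal M$. Thus $-gu_j$ is an $L^2$ limit of functions $\A\psi$ with $b[\psi]=e_j$.

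Fix such a $\psi$ and approximate it in $\Psi_n$, keeping the constraint. Minimality, $\lambda\to0$ and Lemma~\ref{spl}(b) give $\|\psi_{nj}\|_\circ^2\le\|\A\psi\|_{1/g}^2+o_P(1)$. Letting $\A\psi$ approach $-gu_j$, we obtain
\[
\|\A\psi_{nj}\|_{1/\hat g}^2\le\|u_j\|_g^2+o_P(1).
\]
Since $u_j\in\T$, equation \eqref{tangent} gives $\ip{\A\psi_{nj}}{u_j}=-a_j(u_j)=-\|u_j\|_g^2$. Therefore
\[
\|\A\psi_{nj}+\hat gu_j\|_{1/\hat g}^2=\|\A\psi_{nj}\|_{1/\hat g}^2-2\|u_j\|_g^2+\|u_j\|_{\hat g}^2\le o_P(1).
\]
Finally $\|(\hat g-g)u_j\|=o_P(1)$ by Lemma~\ref{spl}(b), and so $\|u_{nj}-u_j\|=o_P(1)$.

\emph{Step 2: $\|\hat\psi_j-\psi_{nj}\|_\circ=O_P(\tau)$.} Recall that $\tau=\delta/\sqrt\lambda\to0$. Uniformly in $\psi,\chi\in\HH$,
\begin{equation}\label{pert}
|(\psi,\chi)_\wedge-(\psi,\chi)_\circ|\le O_P(\tau)\|\psi\|_\circ\|\chi\|_\circ,\qquad |(\hat b-b)[\psi]|\le O_P(\tau)\|\psi\|_\circ .
\end{equation}
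Comparison with $\hat\psi_j^0$ gives $\|\hat\psi_j\|_\circ=O_P(1)$. Put $\Delta=\hat\psi_j-\psi_{nj}$, so that $b[\Delta]=(b-\hat b)[\hat\psi_j]=O_P(\tau)$. The function $\chi=\Delta-\sum_ib_i[\Delta]\psi_{ni}^0$ satisfies $b[\chi]=0$ and $\|\chi-\Delta\|_\circ=O_P(\tau)$.

The first order condition for $\psi_{nj}$ gives $(\psi_{nj},\chi)_\circ=0$. The first order condition for $\hat\psi_j$, applied to $\chi-\sum_i\hat b_i[\chi]\hat\psi_i^0$, gives
\[
(\hat\psi_j,\chi)_\wedge=\sum_i(\hat b_i-b_i)[\chi]\,(\hat\psi_j,\hat\psi_i^0)_\wedge=O_P(\tau)\|\chi\|_\circ .
\]
By \eqref{pert}, $(\Delta,\chi)_\circ=O_P(\tau)\|\chi\|_\circ$. Hence $\|\chi\|_\circ^2=O_P(\tau)\|\chi\|_\circ$, and the claim follows.

\emph{Step 3: conclusion.} We have $\|\hat\psi_j\|_\HH=O_P(\lambda^{-1/2})$. By \eqref{ball}, \eqref{LA} and Step 2, uniformly over $f\in\mathcal B_M$,
\[
\|\A_{f,\tilde\theta}\hat\psi_j+gu_{nj}\|\le\|(\A_{f,\tilde\theta}-\A)\hat\psi_j\|+\|\A(\hat\psi_j-\psi_{nj})\|=O_P(\tau).
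\]
Insert this in \eqref{seg}, using the convexity of $\mathcal B_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bvm}]
(a) Lemma~\ref{lin}, Lemma~\ref{spl}(c) and \eqref{rates} give
\[
\hat\theta_j-\vartheta_j(f_0)=\ip{u_{nj}}{\xi}_g-\ip{u_{nj}}{z}_g+o_P(n^{-1/2}).
\]
Put $v_n=\mathsf Pu_{nj}$. Then $\|v_n\|=O_P(1)$ and $\|u_{nj}-v_n\|=O_P(k^{-\gamma}\lambda^{-1/2})$. The second bound is trivial if $\gamma=0$ and follows from (S3) otherwise. In case (K), deleting the first $r$ coefficients adds an error $O(k^{-1/2}\|u_{nj}\|_{C^\gamma})$, which is allowed because $\gamma\le1/2$. The same approximation, applied to smooth functions, shows that $\mathsf Pu_j\to u_j$ in $L^2$.

Since $\ip{v_n}z_n=0$, the bias term is
\[
\ip{u_{nj}}z_g=\ip{u_{nj}-v_n}{z}_g+\mathbb D(v_n,z_0)-\mathbb D(v_n,\mathsf P_nz_0).
\]
The first term is $O_P(k^{-m-\gamma}\lambda^{-1/2})$, which is $o_P(n^{-1/2})$ by \eqref{lambda}. Expansion in an orthonormal basis of $S_n$ gives
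\[
\E\sup\{\mathbb D(v,z_0)^2:v\in S_n,\ \|v\|_g\le1\}\le K\|z_0\|_\infty^2/n .
\]
By this bound and Lemma~\ref{spl}(a), the other two terms are $O_P(n^{-1/2}k^{d/2-m}\sqrt{\log n})=o_P(n^{-1/2})$.

For the noise term, define $v_n^*\in S_n$ by $\ip{v_n^*}v_n=\ip{v_n}v_g$ for all $v\in S_n$. It depends only on the covariates, and
\[
\ip{u_{nj}}\xi_g=\ip{v_n^*}{\xi}_n=n^{-1}\sum_iv_n^*(X_i)^T\varepsilon_i .
\]
Lemma~\ref{spl}(a) gives $\|v_n^*-v_n\|=o_P(1)$. Together with Lemma~\ref{lin}, it then gives $\|v_n^*-\mathsf Pu_j\|_n=o_P(1)$. Also $\E\|\mathsf Pu_j-u_j\|_n^2=\|\mathsf Pu_j-u_j\|_g^2\to0$. Given the covariates, $\sqrt n\ip{u_{nj}}\xi_g-\mu_{nj}$ therefore has mean zero and variance $\sigma_0^2\|v_n^*-u_j\|_n^2=o_P(1)$. The central limit theorem for $\mu_n$ completes (a).

(b) Use the representation in Lemma~\ref{spl}(d). The vector $U=\ip{u_n}Z_g$ has posterior law $N(0,\Sigma_n)$, where for $y\in\R^p$
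\begin{equation}\label{cov}
y^T\Sigma_ny=\sup_{0\ne v\in S_n}\frac{\ip{\sum_jy_ju_{nj}}{v}_g^2}{[v,v]}=(1+o_P(1))\Big\|\mathsf P\sum_jy_ju_{nj}\Big\|_g^2=y^T\Sigma y+o_P(1).
\end{equation}
Restrict the data to an event of probability arbitrarily close to one on which the $O_P$ and $o_P$ bounds hold as deterministic bounds. With posterior probability tending to one, $[Z,Z]\le2K$ and $|\sigma-\sigma_0|\le t_n$, for some $t_n\to0$. Then $f\in\mathcal B_M$ for a fixed large $M$, and Lemma~\ref{lin} gives
\[
\sqrt n(\theta-\hat\theta)=\sigma U+O(\tau k^{d/2}).
\]
By \eqref{rates}, this proves the weak convergence.

Now let $\Sigma$ be nonsingular. Gaussian regression on $U$ gives $Z=Z_\perp+\Lambda U$, where $Z_\perp$ is independent of $U$ and $\ip{u_n}{Z_\perp}_g=0$. The linear map $\Lambda:\R^p\to S_n$ satisfies $\ip{u_n}{\Lambda y}_g=y$ and $[\Lambda y,\Lambda y]=y^T\Sigma_n^{-1}y$. Condition on $(\sigma,Z_\perp)$ with $|\sigma-\sigma_0|\le t_n$ and $[Z_\perp,Z_\perp]\le2K$. Then $\sqrt n(\theta-\hat\theta)=T(\sigma U)$, where $T$ is the $C^1$ map
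\[
T(y)=\sqrt n\,\big\{\vartheta\big(\hat f+n^{-1/2}(\sigma Z_\perp+\Lambda y)\big)-\vartheta(\hat f)\big\}.
\]
Fix $L>1$. By Lemma~\ref{lin}, on the ball $|y|\le L$ the map $T(y)-y$ has supremum $O(\tau k^{d/2})$ and Lipschitz constant $O(\tau)$, uniformly in the conditioning variables. So $T$ is injective on this ball, and its Jacobian tends to one uniformly. By the contraction principle, the image contains the ball of radius $L-1$.

By the change of variables formula, the image under $T$ of $N(0,\sigma^2\Sigma_n)$ restricted to $|y|\le L$ has a density. On the smaller ball, this density converges uniformly to that of $N(0,\sigma_0^2\Sigma)$. The conditional law of $T(\sigma U)$ is therefore within
\[
o(1)+N(0,\sigma_0^2\Sigma)\{|y|>L-1\}
\]
of $N(0,\sigma_0^2\Sigma)$ in total variation. Integrate over $(\sigma,Z_\perp)$, let $n\to\infty$, and then let $L\to\infty$.

(c) Since $R(f_0,\theta_0)=0$ and $\hat b[\hat\psi_j]=e_j$,
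\[
\vartheta_j(f_0)-\theta_{0j}=\int_0^1\big\{\hat b-\dot R(f_0,\theta_0+s(\tilde\theta-\theta_0))\big\}[\hat\psi_j]^T(\tilde\theta-\theta_0)\,ds .
\]
By \eqref{pilot}, \eqref{ball} and \eqref{Lb}, this is $O_P(\lambda^{-1/2}k^{2r}\omega^2)=O_P(\tau\omega)=o_P(n^{-1/2})$. The last assertion follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
(a) Along a path in the direction $v$, the law of $(X,Y)$ is differentiable in quadratic mean with score $\sigma_0^{-2}v(X)^T\varepsilon$. The covariance of this score with $u_j(X)^T\varepsilon$ is $\ip{u_j}v_g=a_j(v)$. By Theorem~\ref{bvm} and Le Cam's third lemma, $\hat\theta$ is regular.

The functional $\theta_0+\ip u{f-f_0}_g$ equals $\theta_s+o(s)$ along every path. Suppose that a class of paths contains one in each direction of a dense linear subspace of $\T$. Then the efficient influence function of this functional is $(u_j(X)^T\varepsilon)_{j\le p}$, which has covariance $\sigma_0^2\Sigma$. By the convolution theorem \citep[Theorem 25.20]{vdV}, the limit law of every regular estimator has $N(0,\sigma_0^2\Sigma)$ as a convolution factor. It remains to construct the paths.

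Given $v\in\T$, choose smooth $v_s$, compactly supported in the interior of $Q$, that tend to $v$ in $L^2$ so slowly that $s\|v_s\|_{C^m}\to0$. Put $f_s=f_0+sv_s$. By \eqref{seg}, \eqref{LA} and \eqref{Lb},
\[
R(f_s,\theta_s)[\psi]=s\{\ip{\A\psi}v+b[\psi]^Ta(v)\}+o(s)\|\psi\|_\HH=o(s)\|\psi\|_\HH ,
\]
uniformly in $\psi$. So this path is nearly exact.

(b) In cases (i) and (ii), let $\mathcal Y=H^{m+d}$ and $\mathcal X=H^{m+d+q}$. In case (K), restrict $\mathcal X$ to functions with zero initial values. In case (iii), let $\mathcal X=\mathcal Y=C^\infty(Q)$. Put $\T^0=\{v\in\T:a(v)=0\}$. We prove three statements.
\begin{itemize}
\item[(E1)] $\LL$ maps $\mathcal X$ onto $\mathcal Y$.
\item[(E2)] The kernel of $\LL$ in $\mathcal X$ is dense in $\T^0$.
\item[(E3)] Each $v\in\T\cap\mathcal X$ is the direction of an exact path.
\end{itemize}
By (E1), the equation $\LL v+\sum_ja_j\dot F_j=0$ has a solution in $\mathcal X$ for every $a$. By \eqref{adj}, $\Sigma$ is then nonsingular. With (E2), it follows that $\T\cap\mathcal X$ is dense in $\T$, and (E3) completes the proof.

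In cases (i) and (ii), (E3) follows from (E1). Indeed, $\LL$ then has a bounded right inverse $\mathcal E$. Composition with a smooth function is a smooth map on $H^{m+d}$, so
\[
(s,\zeta)\mapsto F\big(\cdot,J^q(f_0+sv+\mathcal E\zeta),\theta_0+sa(v)\big)
\]
is a $C^1$ map from $\R\times\mathcal Y$ to $\mathcal Y$. At the origin it vanishes, and its partial derivatives are $0$ and the identity. The implicit function theorem gives zeros $\zeta_s=o(s)$, and hence an exact path.

\emph{Case (i).} Let $C(t)$ be the leading coefficient of $\LL$. Since it has full row rank on an interval, there is a smooth invertible matrix $\Gamma(t)$ with $C\Gamma=(I,0)$. Write $v=\Gamma(y,z)$, where $z$ is absent if $\ell=\ell'$. By the Leibniz rule,
\[
\LL v=y^{(q)}+\sum_{i<q}(C_iy+\tilde C_iz)^{(i)}
\]
with smooth matrices $C_i$ and $\tilde C_i$. Let $\I$ denote integration from $0$, and put
\[
\mathcal Vy=y+\sum_{i<q}\I^{q-i}(C_iy),\qquad \mathcal Wz=\sum_{i<q}\I^{q-i}(\tilde C_iz).
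\]
Then $\LL v=(\mathcal Vy+\mathcal Wz)^{(q)}$. The operator $\mathcal V$ is a Volterra operator of the second kind with bounded kernel, so it is invertible on $L^2$. Its inverse preserves Sobolev regularity and zero initial values, because each integration gains one derivative and one order of vanishing at $0$. Taking $z=0$ and $y=\mathcal V^{-1}\I^q\zeta$ solves $\LL v=\zeta$, which is (E1).

Next, $\ip{\A\psi}v=(-1)^q\ip{\psi^{(q)}}{\mathcal Vy+\mathcal Wz}$ for $\psi\in\D$. This holds by \eqref{adj} for $v\in C_c^\infty(0,1)$, and by continuity for all $v\in L^2$. Hence, for $v\in\T^0$, the function $\pi=\mathcal Vy+\mathcal Wz$ is a polynomial of degree less than $q$. In case (K) it is zero, since every function in $C_c^\infty(0,1)$ is then of the form $\psi^{(q)}$. Choose $z_i\in C_c^\infty(0,1)$ converging to $z$ in $L^2$, and put $y_i=\mathcal V^{-1}(\pi-\mathcal Wz_i)$. The functions $\Gamma(y_i,z_i)$ lie in the kernel of $\LL$ in $\mathcal X$ and converge to $v$. This is (E2).

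\emph{Case (ii).} We use the duality argument of \citet{Lax} and \citet{Mal}. Extend $\LL$ to an elliptic operator with smooth coefficients on the closure of an open ball $\Omega\supset Q$. Fix an open ball $O\subset\Omega\setminus Q$. Let $\mathcal N$ be the finite dimensional kernel of the adjoint $\LL^*$ with zero Dirichlet data on $\Omega$. We need two classical facts.

First, for $\zeta\in H^j(\Omega)$, the equation $\LL v=\zeta$ has a solution in $H^{j+2}(\Omega)\cap H_0^1(\Omega)$ if and only if $\zeta\perp\mathcal N$. The same holds with $\LL$ and $\LL^*$ interchanged \citep[Sections 6.2 and 6.3]{Evans}. Second, a solution of $\LL^*\psi=0$ on a connected open set that vanishes on a ball vanishes identically \citep{Aron}.

By the second fact, restriction to $O$ is injective on $\mathcal N$. So an extension of $\zeta\in\mathcal Y$ to $\Omega$ can be made orthogonal to $\mathcal N$ by adding an element of $C_c^\infty(O)$. This proves (E1).

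For (E2), let $\phi\in L^2(Q)$ be orthogonal to the kernel of $\LL$ in $\mathcal X$, and extend it by zero. It is orthogonal to the Dirichlet kernel of $\LL$ on $\Omega$, so $\phi=\LL^*\psi$ for some $\psi\in H^2(\Omega)\cap H_0^1(\Omega)$. If $\zeta\in C_c^\infty(O)$ is orthogonal to $\mathcal N$, solve the Dirichlet problem $\LL v=\zeta$. Then $\int\psi\zeta=\int\phi v=0$, because $\LL v=0$ on $Q$. It follows that $\psi$ agrees on $O$ with an element of $\mathcal N$, which we subtract. Since $\Omega\setminus Q$ is connected, $\psi$ now vanishes outside $Q$. It is therefore an $H^2$ limit of elements of $\D$. Thus $\phi$ is an $L^2$ limit of functions in $\A\D$, and so $\phi\perp\T^0$. This proves (E2).

\emph{Case (iii).} We again need two classical facts. First, for a polynomial $P$ of degree at most $q$ and a ball $\Omega$,
\begin{equation}\label{hor}
\|P^{(\alpha)}(D)\varphi\|_{L^2(\Omega)}\le C\|P(D)\varphi\|_{L^2(\Omega)},\qquad\varphi\in C_c^\infty(\Omega),
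\end{equation}
for every derivative $P^{(\alpha)}$ of $P$, with $C$ depending only on $q$, $d$ and $\Omega$ \citep{Hor55,Ros}. Second, suppose that a compactly supported distribution $\phi$ annihilates all exponential polynomial solutions of $P(D)v=0$. Then $\phi=P(-D)\psi$ for a distribution $\psi$ supported in the convex hull of the support of $\phi$ \citep[Theorem 7.3.2 and Lemma 7.3.7]{Hor90}.

By \eqref{hor}, $\|\varphi\|_{L^2(\Omega)}\lesssim\|P_\eta(-D)\varphi\|_{L^2(\Omega)}$ uniformly for $\eta$ near $\theta_0$. To see this, note that the derivatives of $P_\eta$ at any point determine its coefficients, and that one of those derivatives of top order is a nonzero constant; more precisely, for a fixed ball one has $\sum_\alpha|P^{(\alpha)}(\zeta)|^2\gtrsim\|P\|^2(1+|\zeta|)^{-2q}$ by Taylor's formula, where $\|P\|$ is the norm of the coefficient vector. We use the uniform estimate only in the form that this last inequality and Plancherel's theorem give, namely
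\begin{equation}\label{neg}
\|\varphi\|_{H^{-q}(\R^d)}\lesssim\|P_\eta(-D)\varphi\|_{L^2(\Omega)},\qquad\varphi\in C_c^\infty(\Omega).
\end{equation}
Take $\Omega$ centred at $0$ and large. Let $\chi(x)=\prod_i(x_i)_+^q/q!$ and $\partial=(D_1\cdots D_d)^{q+1}$. Then $\chi$ is locally in $H^q$, and $\partial\chi$ is the Dirac mass. By \eqref{neg} and the Hahn--Banach theorem, $P_\eta(D)E_\eta=\chi$ on $\Omega$ for some $E_\eta$ that is bounded in $L^2(\Omega)$ uniformly in $\eta$.

Extend $\zeta\in C^\infty(Q)$ to a smooth function with support in a fixed compact set, by a linear extension operator that is continuous in every $C^j$ norm. For $\Omega$ large enough, $\mathcal E_\eta\zeta=E_\eta*\partial\zeta$ is smooth on $Q$ and solves $P_\eta(D)v=\zeta$ there. Also $\|\mathcal E_\eta\zeta\|\lesssim\|\zeta\|_{C^{d(q+1)}}$. This proves (E1). For $v\in\T\cap\mathcal X$, the residual $\zeta_s=F(\cdot,J^q(f_0+sv),\theta_s)$ is $O(s^2)$ in every $C^j$ norm. So $f_s=f_0+sv-\mathcal E_{\theta_s}\zeta_s$ is an exact path, which is (E3).

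For (E2), write $P=P_{\theta_0}$, and let $\phi\in L^2(Q)$ be orthogonal to the kernel of $\LL=P(D)$ in $\mathcal X$. Then $\phi=P(-D)\psi$ with $\psi$ supported in $Q$. Applying \eqref{hor} to mollifications of $\psi$ shows that $P^{(\alpha)}(-D)\psi\in L^2$ for all $\alpha$. By the Leibniz rule, $P(-D)(\varphi\psi)\in L^2$ for every smooth $\varphi$. Use a partition of unity to split $\psi$ into pieces, none of which meets two opposite faces of $Q$. Translate each piece slightly into the interior of $Q$ and mollify it. Both operations commute with $P(-D)$, so $\phi$ is an $L^2$ limit of functions in $\A\D$. Thus $\phi\perp\T^0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ivp}]
Differentiating $R(f_\eta,\eta)=0$ shows that $y^T\dot f\in\T$ and $a(y^T\dot f)=y$ for every $y\in\R^p$. In particular $V$ is nonsingular. Since $H\in C^q$, we have $f_0\in C^{2q}$, and the coefficients of $\LL$ lie in $C^{q-1}$. So the representation $\LL v=(\mathcal Vv)^{(q)}$ of case (i) above holds, with $C_i\in C^i$. As shown there, $v\in\T^0$ implies $\mathcal Vv=0$, and hence $v=0$. Therefore $\T=\{y^T\dot f:y\in\R^p\}$ and $u=V^{-1}\dot f$.
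\end{proof}

\begin{proof}[Proof of Corollary~\ref{dom}]
The covariance in Theorem 3 of \citet{BG} has the quadratic form $\sigma_0^2\sup_v\ip{y^TA}{v}^2/\|v\|_n^2$, the supremum being over nonzero splines. As in \eqref{cov}, this tends to $\sigma_0^2\|y^TA/g\|_g^2$. Each $\psi_j^w$ is an $H^q$ limit of elements of $\D$, and $\ip{\psi_j^w}{\dot F_i}$ equals $1$ if $i=j$ and $0$ otherwise. By \eqref{tangent}, $\ip{A_j/g}{v}_g=a_j(v)$ for $v\in\T$. So $u_j$ is the $\ip\cdot\cdot_g$-orthogonal projection of $A_j/g$ onto $\T$, and the identity follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{gain}]
Put $s_L(t)=\sin^2(\pi Lt)$. Here $\A\psi=(-1)^q\psi^{(q)}$ and $b[\psi]=-\ip\psi{s_L}$. Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with integral one. By \eqref{tangent},
\[
\Sigma=\sup_{0\ne v\in\T}\frac{a(v)^2}{\|v\|^2}\le\frac{\|\psi^{(q)}\|^2}{\ip\psi{s_L}^2}.
\]
The right side is bounded in $L$, because $\ip\psi{s_L}$ is positive and tends to $1/2$.

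On the other hand, $\Sigma^w=\|(\psi^w)^{(q)}\|^2$ and $\|\psi^w\|\ge|\ip{\psi^w}{s_L}|=1$. The function $\psi^w$ is a multiple of $ws_L$, so it vanishes at every point $i/L$. Split $[0,1]$ into intervals of length $q/L$. By Rolle's theorem, every derivative of $\psi^w$ of order less than $q$ has a zero in each of them. Integrating $q$ times from these zeros gives $\|\psi^w\|\le(q/L)^q\|(\psi^w)^{(q)}\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
For the first assertion take $r=q$, $m=2q+1$ and $\gamma=1$. Here $b[\psi]=\int\psi$, so (A3) holds and Lemma~\ref{lpilot}(a) applies.

Suppose that $T_n$ has the rate $n^{-1/2}$ at every solution in $C^{2q}$. To each $(f_1,\theta)\in C^{2q}\times(-1,1)$ attach the solution with $f_2=\I^q\{(f_1^{(q)})^2-\theta\}$, which lies in $C^{2q}$. For each integer $M$, consider the set of $(f_1,\theta)$ such that
\begin{equation}\label{baire}
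P_{f_1,\theta}(\sqrt n\,|T_n-\theta|>M)\le1/4\qquad\text{for all }n .
\end{equation}
This set is closed, by Fatou's lemma and the continuity of the law of the data in total variation. These sets cover the parameter space. By Baire's theorem, one of them contains a ball, and we may take its centre $(f_1,\theta)$ to have $f_1\in C^\infty$.

Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int(\varphi^{(q)})^2=1$. Let $k\asymp n^\alpha$ be an integer, with $2/(8q+1)<\alpha<1/(4q)$. For signs $s_0,\dots,s_{k-1}$ and a small constant $c>0$, put
\[
h(t)=ck^{-2q}\sum_js_j\varphi(kt-j),\qquad \Delta=c^2k^{-4q}k^{2q}=c^2k^{-2q}.
\]
All the points $(f_1+h,\theta+\Delta)$ lie in the ball, and $\sqrt n\,\Delta\to\infty$. The second component of the solution changes by
\[
\I^q\{(h^{(q)})^2-\Delta\}+2\sum_{i=0}^q(-1)^i\binom qi\I^i\big(f_1^{(q+i)}h\big).
\]
Both $h$ and $(h^{(q)})^2-\Delta$ are $O(k^{-2q})$ and have integral zero over each cell. So this change equals $2f_1^{(q)}h+O(k^{-2q-1})$ uniformly. Since $nk^{-4q-2}\to0$, dropping the remainder alters the law of the data by $o(1)$ in total variation.

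After it is dropped, the perturbation $(h,2f_1^{(q)}h)$ on cell $j$ is $s_j$ times a fixed function of size $O(k^{-2q})$. Let $n_j$ be the number of covariates in that cell. Given the covariates, the chi-square divergence of the uniform mixture over signs from the law at the centre satisfies
\[
1+\chi^2\le\prod_j\cosh(Cn_jk^{-4q})\le\exp\Big(C^2k^{-8q}\sum_jn_j^2\Big).
\]
The exponent has mean $O(n^2k^{-8q-1})=o(1)$. Hence the mixture of the perturbed laws approaches the law at the centre in total variation. But by \eqref{baire}, for large $n$ the event $\{\sqrt n\,|T_n-\theta|\le M\}$ has probability at least $3/4$ at the centre and at most $1/4$ under the mixture. This is a contradiction.
\end{proof}

\noindent\emph{Note on case (iii) of Theorem~\ref{eff}.} The $L^2$ form of the uniform estimate, mentioned before \eqref{neg}, requires the degree of $P_\eta$ to be locally constant. The proof uses only \eqref{neg}, which holds without that restriction.

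\end{document}
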